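# Trend correlation inference beyond the root-$n$ rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** How precisely can one path of a time series determine the correlation between its latent trends? To and Chan (2026) obtained the rate $n^{-1/2}$. We show that this rate improves polynomially for a class of noises that satisfies their assumptions and contains the bilinear noise of their simulations. The class consists of unknown invertible mixtures of independent first-order autoregressions, each with a smooth positive innovation density and an unknown volatility function having one simple zero. Consider bounded trends with variances bounded away from zero, whose Lipschitz constant, number of jumps and total variation are at most a known $V\in[1,n^{1/4}]$. The minimax rate for trend correlation is then exactly $V^{1/4}n^{-3/4}$. The lower bound holds for every Markov noise satisfying a Hellinger continuity condition, even when its law is known. A version of the estimator that is slower by $(\log n)^3$ is asymptotically normal and needs no bound on the Lipschitz constant or the number of jumps. For Gaussian innovations and bounded $V$-Lipschitz trends, the smallest detectable trend variance has exact order $V^{1/2}n^{-3/2}(\log n)^{3/4}$.

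*Keywords:* Bilinear time series; irregular model; mean stationarity; minimax lower bound; signal correlation.

## 1 Introduction

### 1.1 Background, motivation, and goals

Are all time points equally informative about a trend? Consider the $S$-dimensional series
$$X_i=\mu(i/n)+Z_i,\qquad i=1,\dots,n,$$
where $\mu$ is deterministic and $\{Z_i\}$ is stationary with mean zero. To and Chan (2026) defined the trend covariance $\theta$ and the trend correlation $\rho$, and estimated them from lag-products of differences. Their error has order $n^{-1/2}$ when the trends are non-constant. When $\theta=0$, it falls to $(n\ell)^{-1/2}$ for a bandwidth $\ell\ll n^{1/2}$, which yields a sensitive test of trend stationarity.

They examine that test on mixtures of the bilinear process
$$W_i=(a+b\varepsilon_i)W_{i-1}+\varepsilon_i,\qquad \varepsilon_i\sim N(0,1).\tag{1}$$
This process is conditionally Gaussian, has full support, and has AR(1) autocovariances. However, its conditional standard deviation $|1+bW_{i-1}|$ vanishes at one state. An observation that follows a visit near this state is almost free of new noise.

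Using these visits is not straightforward. The state is hidden by the unknown trend and by the unknown mixing. Moreover, a Lipschitz trend can be tracked only to within about $n^{-1/2}$, so inserting a trend estimate into $\rho$ does not by itself guarantee a gain.

This paper determines how much can be gained.

- (a) The accelerated rate $(n\ell)^{-1/2}$ is attainable at non-zero $\theta$, with a normal limit (Theorem 1).
- (b) The acceleration stops at $\ell\asymp(n/V)^{1/2}$, where $V$ measures the roughness of the trend. No estimator does better, for this noise or for any other in a broad Markov class (Theorem 2).
- (c) With Gaussian innovations and Lipschitz trends, trend variances can be detected down to order $V^{1/2}n^{-3/2}(\log n)^{3/4}$, and no further (Theorem 3).

### 1.2 Notation

The dimension $S$ and the noise law are fixed, whereas $\mu$ and $V$ may depend on $n$. Positive constants $c,C$ may depend on the noise law and on the bound $B$ below. The symbols $O_p$ and $o_p$ are uniform over the stated class of trends.

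Write $\operatorname{av}x_i=(n-1)^{-1}\sum_{i<n}x_i$ and $\operatorname{cov}(x,y)=\operatorname{av}(x_iy_i^{T})-(\operatorname{av}x_i)(\operatorname{av}y_i)^{T}$. Let $\|\cdot\|_p$ be the $L^p$ norm, $\mathsf e_s$ the $s$th unit vector, and $K_{S^2}$ the commutation matrix. The squared Hellinger distance is $\mathsf H^2(p,q)=1-\int(pq)^{1/2}$.

### 1.3 Trend structure

Fix $B\ge1$, and assume throughout that $1\le V\le n^{1/4}$. We use three classes $\mathcal L(V)\subset\mathcal P(V)\subset\mathcal B(V)$.

- In $\mathcal B(V)$, each component of $\mu$ is bounded by $B$ and has total variation at most $V$.
- In $\mathcal P(V)$, each component is also $V$-Lipschitz apart from at most $V$ jumps.
- In $\mathcal L(V)$, there are also no jumps.

Every bounded trend allowed by the non-degenerate limit theorem of To and Chan lies in $\mathcal B(n^{1/4})$. We do not require the jumps to be separated.

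### 1.4 Noise structure

Let $Z_i=MW_i$, where for $s=1,\dots,S$,
$$W_{i,s}=a_sW_{i-1,s}+\sigma_s(W_{i-1,s})\,\varepsilon_{i,s},\qquad \sigma_s(w)=b_s(w)(w-z_s).\tag{2}$$

**Assumption 1.** The matrix $M$ is invertible and all $\varepsilon_{i,s}$ are independent. For each $s$:

- (i) $\varepsilon_{i,s}$ has mean zero, variance one, and a positive $C^1$ density $g_s$ with $\sup_x(1+x^2)|g_s'(x)|<\infty$ and $\int(1+x^2)g_s'^2/g_s<\infty$.
- (ii) $z_s\neq0$, the function $b_s$ is Lipschitz, and $\inf|b_s|>0$.
- (iii) $\sigma_s$ has a Lipschitz constant $\bar b_s$ with $\max_\pm E|a_s\pm\bar b_s\varepsilon_{1,s}|^{4+\iota}<1$ for some $\iota>0$.

By (iii), the recursion contracts in $L^{4+\iota}$, so its stationary solution has geometrically decaying physical dependence measures. Its autocorrelations are $a_s^{|k|}$. The noise assumptions of To and Chan therefore hold.

Model (1) is the case $b_s\equiv b$, $z_s=-1/b$. Their three choices $(a,b)=(0.1,0.2),(0.2,0.4),(0.3,0.6)$ all satisfy Assumption 1. Our procedures know $V$, but none of $M,a_s,\sigma_s,z_s,g_s$.

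## 2 Trend correlation under a vanishing volatility

### 2.1 Definitions

With $\bar\mu=\int_0^1\mu$, the targets are
$$\theta=\int_0^1\{\mu(t)-\bar\mu\}\{\mu(t)-\bar\mu\}^T dt,\qquad \rho_{jk}=\theta_{jk}/(\theta_{jj}\theta_{kk})^{1/2}.$$
Let $r_s^T$ be the $s$th row of $M^{-1}$ divided by $-(1-a_s)z_s$, and let $R$ have rows $r_s^T$. Put
$$U_{i,s}=r_s^TZ_i+(1-a_s)^{-1},\qquad A_{i,s}=a_s+b_s(W_{i-1,s})\varepsilon_{i,s}.$$
Then (2) becomes
$$U_{i+1,s}=1+A_{i+1,s}U_{i,s}.\tag{3}$$
We call time $i$ *calm* for component $s$ when $U_{i,s}$ is near zero. Let $\pi_s$ be the density of $U_{i,s}$.

### 2.2 A paradox and related approaches

**Example 1 (Equal autocovariances, unequal rates).** Replace $Z$ by the Gaussian process with the same autocovariances. Its covariance matrices have eigenvalues bounded away from zero. Changing $\mu_1$ to $\mu_1+n^{-1/2}\mu_2$ then costs a bounded Kullback–Leibler divergence, and moves $\rho_{12}\in(-1,1)$ by order $n^{-1/2}$. So root-$n$ is optimal for the Gaussian process, and any polynomial gain must use more than second-order structure.

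**Example 2 (Regular efficiency theory).** Hodgson (2005) studies efficient location estimation under conditional heterogeneity, and Feng et al. (2024) exploit non-Gaussian regression errors. Such results assume finite Fisher information and improve the constant in a root-$n$ limit.

**Example 3 (Degenerate ARCH models).** Volatility that approaches zero is known to disrupt quasi-likelihood estimation in linear ARCH models (Francq and Zakoïan, 2010). Beran and Schützner (2009) and Truquet (2014) regularize the contrast. These works estimate finitely many parameters of a stationary model.

**Example 4 (Boundary models).** The closest results concern independent observations lying above an unknown curve. For a Lipschitz curve, Reiß and Selk (2017) estimate linear functionals at the optimal rate $n^{-3/4}$; see also Korostelev and Tsybakov (1993). Reiß and Wahl (2019) treat non-linear functionals and testing in a Poisson boundary model. Their procedures rely on an edge of the support. Here there is no edge, and the laws of the data under different trends are mutually absolutely continuous.

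Table 1 compares the rates.

| Setting | Reference | Estimation error | Detectable squared norm |
|---|---|---|---|
| Short memory, differencing | To and Chan (2026) | $n^{-1/2}$ | null fluctuation $\gg n^{-3/4}$ |
| Gaussian white noise | Donoho and Nussbaum (1990); Ingster and Suslina (2003) | $n^{-1/2}$ | $n^{-4/5}$ |
| Support boundary | Example 4 | $n^{-3/4}$ | $n^{-3/2}$ |
| Bilinear noise (1) | Theorems 2 and 3 | $n^{-3/4}$ | $n^{-3/2}(\log n)^{3/4}$ |

*Table 1. Rates for smooth integral functionals and for detection, with a fixed Lipschitz constant.*

## 3 Method and Theory

### 3.1 Methods of differencing and calm-time weighting

**Unmixing.** By (3), the density of $r_s^T(Z_{i+1}-Z_i)$ has a logarithmic pole at $1$. We locate these poles by counting. Let $h=V(\log n)^4/n$ and
$$N(r)=\#\{i<n:|r^T(X_{i+1}-X_i)-1|\le h\},\qquad r\in(h\mathbb Z)^S\cap[-n,n]^S.$$
Choose $\hat r_1,\dots,\hat r_S$ in turn, each maximizing $N$ among grid points at distance at least $1/\log n$ from the earlier choices. Let $\hat R$ have rows $\hat r_s^T$. The next three operations are applied to each series $Y_i=\hat r_s^TX_i$.

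**Quasi-differencing.** Let $\hat a$ be the multiple of $n^{-1/3}$ nearest to $\sum(Y_{i+2}-Y_i)^2/\sum(Y_{i+1}-Y_i)^2-1$. Set
$$Q_i=(Y_{i+1}-\hat aY_i-1)/(1-\hat a).$$
At a calm time, $Q_i$ measures the trend of $Y_i$, up to a fixed offset, with a small error of conditional mean nearly zero.

**Tracking.** Let $w_j=2^j(V/n)^{1/2}$, $k_j=\lceil j^4/\min(w_j,1)\rceil$ and $G=\lceil\log^2n\rceil$. Let $J$ be the first index with $w_J\ge\log n$. For each $i$, start from $y_{J+1}=0$ and do the following for $j=J,\dots,1$.

1. Select the indices $l\ge1$ with $i-G-k_j\le l<i-G$ and $|Y_l-y_{j+1}|\le5w_j$.
2. Clip each $Q_l-y_{j+1}$ to $[-jw_j,jw_j]$ and average over the selected $l$. An empty average is zero.
3. Add $y_{j+1}$ and round to the nearest multiple of $w_j$. Call the result $y_j$.

The pilot is $\hat m_i=y_1$. Coarse levels use short windows, so the pilot recovers quickly after a jump.

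**Weighting.** For a bandwidth $\ell$, define
$$I_i=\frac\ell2\mathbb 1\{|Y_i-\hat m_i|\le1/\ell\},\qquad \hat\pi=\operatorname{av}I_i,\qquad \tilde m_i=\hat m_i+\frac{I_i}{\hat\pi}(Q_i-\hat m_i).$$
This is the augmented inverse-probability form of Robins et al. (1994), with calm times as the observed cases.

Stack the $S$ components into vectors $\hat m_i$ and $\tilde m_i$. The estimators are
$$\hat\theta=\hat R^{-1}\{\operatorname{cov}(\tilde m,\hat m)+\operatorname{cov}(\hat m,\tilde m)-\operatorname{cov}(\hat m,\hat m)\}\hat R^{-T},\qquad \hat\rho_{jk}=\frac{\hat\theta_{jk}}{(\hat\theta_{jj}\hat\theta_{kk})^{1/2}}.$$
Also let $\hat v^\circ=\hat R^{-1}\operatorname{diag}_s\{\ell\operatorname{av}(\tilde m_{i,s}-\hat m_{i,s})^2\}\hat R^{-T}$. Any undefined quantity is set to zero.

### 3.2 Theory of the non-degenerate case

Define $v^\circ=M\operatorname{diag}_s[z_s^2b_s(z_s)^2/\{6\pi_s(0)\}]M^T$.

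**Theorem 1 (Accelerated normal limit).** *Let Assumption 1 hold, $\mu\in\mathcal B(V)$, and $n^{7/20}\le\ell\le(n/V)^{1/2}(\log n)^{-6}$. Then $\hat\theta-\theta=O_p\{(n\ell)^{-1/2}\}$ and $\hat v^\circ\to v^\circ$ in probability. If $\theta\to\theta_\infty$, then*
$$(n\ell)^{1/2}\operatorname{vec}(\hat\theta-\theta)\xrightarrow{d}N\{0,(I_{S^2}+K_{S^2})(v^\circ\otimes\theta_\infty+\theta_\infty\otimes v^\circ)\}.$$

Fix $\theta_*\in(0,10^{-3}]$. A subscript $*$ on a trend class adds the restriction $\min_j\theta_{jj}\ge\theta_*$.

**Theorem 2 (Minimax rate).** *Let $S\ge2$.*

*(i) Let Assumption 1 hold and $\ell=(n/V)^{1/2}$. Then $\hat\theta-\theta=O_p(V^{1/4}n^{-3/4})$ over $\mathcal P(V)$, and $\hat\rho-\rho=O_p(V^{1/4}n^{-3/4})$ over $\mathcal P_*(V)$.*

*(ii) Let $Z$ be any stationary Markov chain such that $(Z_0,Z_1)$ has a density and*
$$\mathsf H^2\{(Z_0+x,Z_1+y),(Z_0,Z_1)\}\le C(|x|+|y|),\qquad x,y\in\mathbb R^S.\tag{4}$$
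*Then, for some $c>0$ and all large $n$,*
$$\inf_{\tilde\rho}\ \sup_{\mu\in\mathcal L_*(V)}P\big(|\tilde\rho-\rho_{12}|\ge cV^{1/4}n^{-3/4}\big)\ge3/4.$$
*The infimum includes estimators that know the noise law. Assumption 1 implies (4).*

We make three comments.

First, the limit in Theorem 1 has the form found by To and Chan, with $n\ell$ in place of $n$ and $v^\circ$ in place of the long-run variance. Under Assumption 1, their estimator therefore has asymptotic relative efficiency zero.

Second, (4) also holds for independent noise with a density of bounded variation, such as uniform or exponential noise. Thus bilinear noise attains the fastest rate possible in a class that includes noise with sharp edges.

Third, the rate is exact on $\mathcal L_*(V)$ and $\mathcal P_*(V)$. On $\mathcal B_*(V)$, Theorems 1 and 2 determine it only up to a factor $(\log n)^3$. The results are asymptotic for each fixed noise law, and we make no finite-sample claim for these tuning sequences.

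### 3.3 Theory of the degenerate case

Suppose that the innovations are Gaussian, and let $L=2(\log n)^{1/2}$. With high probability, (3) gives $|U_{i+1}-U_i-1|\le L|U_i|$ for all $i<n$. A constant trend must respect these inequalities.

Say that time $i$ *excludes* the level $y$ if
$$|Y_{i+1}-Y_i-1|>L\{|Y_i-y|+h\log n\,(1+|X_i|+|X_{i+1}|)\}.\tag{5}$$
We reject $H_0:\mu$ is constant if, for some component, every $y$ with $|y-\operatorname{av}Q_i|\le1$ is excluded at some time.

**Theorem 3 (Detection boundary).** *Let Assumption 1 hold with Gaussian innovations, and let*
$$\Delta_n=V^{1/2}n^{-3/2}(\log n)^{3/4}.$$
*Within $\mathcal L(V)$, consider testing $\theta=0$ against $\operatorname{tr}\theta\ge K_n\Delta_n$.*

*(i) If $K_n\to\infty$, both maximal error probabilities of the above test tend to zero.*

*(ii) If $K_n\to0$, the sum of the two maximal error probabilities is at least $1-o(1)$ for every test, even one that knows the noise law.*

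The logarithm comes from the Gaussian tail. The region forbidden by (5) is a cone with opening of order $(\log n)^{-1/2}$.

## 4 Applications

**Example 5 (One-pair inference).** Take $\ell=(n/V)^{1/2}(\log n)^{-6}$, and suppose that $\mu\in\mathcal B_*(V)$ with $|\rho_{12}|$ bounded away from one. Under Assumption 1, Theorem 1 and the delta method give $(n\ell)^{1/2}(\hat\rho_{12}-\rho_{12})/\hat\omega\xrightarrow{d}N(0,1)$, where
$$\hat\omega^2=(1-\hat\rho_{12}^2)\Big\{\frac{\hat v^\circ_{11}}{\hat\theta_{11}}+\frac{\hat v^\circ_{22}}{\hat\theta_{22}}-\frac{2\hat\rho_{12}\hat v^\circ_{12}}{(\hat\theta_{11}\hat\theta_{22})^{1/2}}\Big\}.$$
The resulting confidence interval has length of order $V^{1/4}n^{-3/4}(\log n)^3$.

**Example 6 (No information on roughness).** The choice $V=n^{1/4}$ covers all bounded trends allowed by To and Chan. The interval in Example 5 then has length of order $n^{-11/16}(\log n)^3$, which is still polynomially shorter than theirs.

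## Appendix A. Proofs of Main Results

Throughout, $n$ is large and $\Lambda$ denotes a factor bounded by $C(\log n)^C$. Let $\mathcal F_i$ be generated by the innovations up to time $i$. The lemmas are proved in Appendix B.

### A.1 Reduction to non-random nuisance parameters

We use Le Cam's discretization device. By Lemma B.3, with probability tending to one and after relabelling, $(\hat r_s,\hat a_s)_{s\le S}$ lies in a non-random set of bounded size. It therefore suffices to prove each remainder bound, and each statement of probability tending to one, for non-random values $(r,\alpha)$ with $|r-r_s|\le Ch$ and $|\alpha-a_s|\le n^{-1/3}$.

Fix $s$ and drop it from the notation. Write $r=\sum_{s'}\lambda_{s'}r_{s'}$ and $\lambda=\lambda_s=1+O(h)$. Define
$$m(t)=r^T\mu(t)-\sum_{s'}\frac{\lambda_{s'}}{1-a_{s'}},\qquad m_i=m(i/n),\qquad \zeta_i=\sum_{s'\ne s}\lambda_{s'}U_{i,s'}.$$
By (3),
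$$Y_i=m_i+\lambda U_i+\zeta_i,\qquad Q_i=m_i+e_i+(\eta_{i+1}+\nu)U_i,\tag{A.1}$$
where
$$\eta_{i+1}=\frac{\lambda b(W_i)\varepsilon_{i+1}}{1-\alpha},\qquad \nu=\frac{\lambda(a-\alpha)}{1-\alpha},\qquad e_i=\frac{m_{i+1}-m_i+\zeta_{i+1}-\alpha\zeta_i+\lambda-1}{1-\alpha}.$$
Hence $|m_i|\le C$, $|\nu|\le Cn^{-1/3}$, $\|\zeta_i\|_4\le Ch$ and $\operatorname{av}E(|e_i|+e_i^2)\le Ch$.

Let $\mathcal G_i$ be generated by $\mathcal F_i$ and all innovations of the other components. Every $\zeta_l$ and $e_l$ is measurable for every $\mathcal G_i$, and $E(\eta_{i+1}\mid\mathcal G_i)=0$. The pilots of all components at time $i$ are $\mathcal G_{i-G}$-measurable. Write $t_i=m_i-\hat m_i$.

### A.2 Proof of Theorem 1

Put $\delta=1/\ell$ and $\varrho=(n\ell)^{-1/2}$. Steps 1–3 use only $w_0\le\delta\le n^{-7/20}$, which implies
$$\Lambda(\delta^2+h+\delta n^{-1/3})=o(\varrho).\tag{A.2}$$

**Step 1: The weights.** Let $T_i^0=|t_i|+|\zeta_i|+h$ and $T_i=\delta+T_i^0$. Lemma B.4 provides non-random $\tau_i$ with
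$$\|T_i\|_3\le C(\delta+\tau_i),\qquad \operatorname{av}E(T_i^0)^2\le Cw_0^2\log^9n.\tag{A.3}$$
When $I_i\ne0$, we have $|U_i|\le2T_i$.

Let $p_i$ be the conditional density of $U_i$ at zero given $U_{i-1}$. It is bounded and has mean $\pi(0)$. If $T_i\le1/4$, Lemma B.1(a) gives $E(I_i\mid\mathcal G_{i-1})=p_i+O(T_i)$. Using Lemma B.1(b) otherwise, we obtain
$$E(I_i\mid\mathcal G_{i-2})\le C\{1+\mathbb 1(T_i>1/4)\log n\},\qquad E\{|E(I_i\mid\mathcal G_{i-1})-p_i|\mid\mathcal G_{i-2}\}\le CT_i\log n.\tag{A.4}$$
Put $\bar I_i=I_i-E(I_i\mid\mathcal G_{i-1})$. Since $I_i^2=\ell I_i/2$, we have $\operatorname{av}E\bar I_i^2\le C\ell$. Together with geometric mixing, this yields
$$\hat\pi-\pi(0)=\operatorname{av}\bar I_i+O_p(\Lambda\delta+n^{-1/2})=O_p(\ell\varrho).\tag{A.5}$$

**Step 2: Linear statistics.** Let $\chi_i=\tilde m_i-m_i$. By (A.1),
$$\hat\pi\chi_i=(I_i-\hat\pi)t_i+I_i\{e_i+(\eta_{i+1}+\nu)U_i\}.\tag{A.6}$$
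We claim that, for bounded non-random $x_i$,
$$\hat\pi\operatorname{av}x_i\chi_i=\operatorname{av}x_iI_iU_i\eta_{i+1}+\operatorname{av}x_i\bar I_it_i+O_p(\varrho\,\ell\operatorname{av}E|t_i|)+o_p(\varrho).\tag{A.7}$$
The $O_p$ term accounts for $\{\hat\pi-\pi(0)\}\operatorname{av}x_it_i$. By (A.3) and (A.4), the averages involving $\{E(I_i\mid\mathcal G_{i-1})-p_i\}t_i$, $I_ie_i$ and $\nu I_iU_i$ have $L^1$ norms at most $\Lambda\delta^2$, $\Lambda h$ and $\Lambda\delta n^{-1/3}$.

It remains to bound $\operatorname{av}x_it_i\{p_i-\pi(0)\}$. Since $|t_i|\le\Lambda$, geometric mixing lets us replace $\pi(0)$ by $E(p_i\mid\mathcal G_{i-G})$ at an $L^1$ cost of $O(n^{-2})$. The new summands are orthogonal within each residue class modulo $G$. Their average thus has $L^2$ norm at most $\Lambda\delta n^{-1/2}$. Now (A.2) proves (A.7).

**Step 3: The quadratic remainder.** In vector notation,
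$$\hat R\hat\theta\hat R^T=\operatorname{cov}(m,m)+\operatorname{cov}(\chi,m)+\operatorname{cov}(m,\chi)-\operatorname{cov}(\chi,t)-\operatorname{cov}(t,\chi)-\operatorname{cov}(t,t).$$
Bounded variation gives $\operatorname{cov}(m,m)=\hat R\theta\hat R^T+O(V/n)$.

Each $t_{i,s'}$ is measurable for the field $\mathcal G_{i-2}$ of component $s$. So (A.3)–(A.6) and the Cauchy–Schwarz inequality give $\operatorname{av}|\chi_{i,s}t_{i,s'}|=O_p(\Lambda\delta^2)$ and $\operatorname{av}|\chi_{i,s}|=O_p(\Lambda\delta)$. The last three covariances are therefore $O_p(\Lambda\delta^2)$. With $\mu_i^c=\mu(i/n)-\operatorname{av}\mu(l/n)$,
$$\hat\theta-\theta=\Gamma+\Gamma^T+o_p(\varrho),\qquad \Gamma=\hat R^{-1}\operatorname{av}\chi_i(\mu_i^c)^T.\tag{A.8}$$

**Step 4: Removing the pilot.** Now let $\delta\ge w_0\log^6n$. By (A.3), $\operatorname{av}E(T_i^0)^2=o(\delta^2/\log^2n)$. The second term of (A.7) has variance at most $Cn^{-1}\ell\log n\operatorname{av}Et_i^2=o(\varrho^2)$. The third term is $o_p(\varrho)$.

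Let $I_i^0=(\ell/2)\mathbb 1(|U_i|\le\delta)$. The values of $U_i$ with $I_i\ne I_i^0$ lie in two $\mathcal G_{i-2}$-measurable intervals of length $C\min(T_i^0,\delta)$. By Lemma B.1(b),
$$\operatorname{av}E\{(I_i-I_i^0)^2U_i^2\}\le C\log n\operatorname{av}E\{T_i^0+\ell(T_i^0)^2\}=o(\delta).\tag{A.9}$$
Consequently $\operatorname{av}x_i\chi_i=\operatorname{av}x_i\xi_i+o_p(\varrho)$, where
$$\xi_i=\frac{b(z)}{(1-a)\pi(0)}I_i^0U_i\varepsilon_{i+1}.$$
This leading term does not depend on $(r,\alpha)$.

**Step 5: The martingale limit.** Given $\mathcal G_{i-1}$, the variable $\ell(I_i^0U_i)^2$ has mean $p_i/6+O(\delta)$ and second moment $O(\ell)$. Since $\ell/n\to0$,
$$\operatorname{av}x_i\{\ell E(\xi_i^2\mid\mathcal F_i)-\varsigma^2\}=o_p(1),\qquad \varsigma^2=\frac{b(z)^2}{6(1-a)^2\pi(0)}.$$
The same argument gives $\ell\operatorname{av}\xi_i^2\to\varsigma^2$ in probability.

The vectors $(\xi_{i,s})_s$ are martingale differences with diagonal conditional covariance. Lyapunov's condition holds because $(\ell/n)^2\sum_iE\xi_i^4=O(\ell/n)$. Since $R^{-1}\operatorname{diag}(\varsigma_s^2)R^{-T}=v^\circ$, the martingale central limit theorem gives
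$$\varrho^{-1}\operatorname{vec}\Gamma\xrightarrow{d}N(0,\theta_\infty\otimes v^\circ).$$
With (A.8), this proves the limit. The uniform $O_p$ bound follows by taking subsequences.

Finally, $\hat\pi(\tilde m_i-\hat m_i)=I_iU_i\eta_{i+1}+I_i(t_i+e_i+\nu U_i)$. By (A.4) and (A.9), its difference from $\pi(0)\xi_i$ has average mean square $o(\delta)$. Hence $\hat v^\circ\to v^\circ$. ∎

### A.3 Proof of Theorem 2

For part (i), $\delta=w_0$ and $\varrho=V^{1/4}n^{-3/4}$. On $\mathcal P(V)$, Lemma B.4 gives $\sum\tau_i\le\Lambda V$. Thus $\operatorname{av}E|t_i|\le C\delta$, and the third term of (A.7) is $O_p(\varrho)$.

Split the two martingales in (A.7) according to the non-random condition $\tau_i>0$.

- If $\tau_i>0$, then $\tau_i\ge\delta$, and each summand has $L^1$ norm at most $C\tau_i\log n$. These indices contribute $O_p(\Lambda V/n)=o_p(\varrho)$.
- If $\tau_i=0$, then by (A.3) and (A.4), each summand has second moment at most $C\ell\,E(T_i^2+T_i^3\log n)\le C\delta$. These indices contribute $O_p(\varrho)$.

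Now (A.8) proves the claim for $\theta$. The claim for $\rho$ follows because $\theta_{jj}\ge\theta_*$.

Part (ii) adapts the random-bump prior of boundary models (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017).

**Step 1: The prior.** Let $\mu_2(t)=(|t-1/2|-1/4)_+/2$, and let $\mu_j(t)=\operatorname{sgn}(t-1/2)\mu_2(t)$ for $j\ne2$. Put $k=\lceil(n/V)^{1/2}\rceil$ and $H=\gamma/k$ for a small constant $\gamma>0$.

Take $N=\lfloor n/(3k)\rfloor$ adjacent intervals of length $k/n$ inside $[1/4,3/4]$, with design points as endpoints. Let $\varphi_l$ be the symmetric tent of height $H$ on the $l$th interval. Add $\sum_l\omega_l\varphi_l$ to $\mu_1$, where the $\omega_l$ are independent Bernoulli$(1/2)$ variables.

With $x=\gamma\sum_l\omega_l/(2n)$, direct integration gives
$$\theta_{22}=\frac5{3072},\qquad \theta_{12}=-\frac x{32},\qquad \theta_{11}=\frac1{384}+\frac{2Hx}3-x^2.$$
All these trends lie in $\mathcal L_*(V)$. Since $0\le x\le H\to0$, the derivative of $\rho_{12}$ in $x$ is bounded away from zero.

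**Step 2: One block.** We use Hellinger subadditivity along a chain (Daskalakis and Pan, 2017), and include the argument. Let $p,q$ be two Markov laws, and let $f(x_i)$ be the squared Hellinger distance between their transition laws from $x_i$. Appending coordinate $i+1$ increases $\mathsf H^2$ by
$$\int(p_{0:i}q_{0:i})^{1/2}f\le\int(p_iq_i)^{1/2}f\le\mathsf H^2(p_{i,i+1},q_{i,i+1}),$$
where the first inequality is Cauchy–Schwarz.

By (4), the two laws of a block under $\omega_l=0$ and $\omega_l=1$ have $\mathsf H^2\le CkH=C\gamma$. Choose $\gamma$ so that their total variation distance is at most $1/32$.

**Step 3: The posterior.** The tents vanish at the block endpoints. By the Markov property, the likelihood factorizes in the $\omega_l$, so they are independent given the data. Each posterior probability $P_l$ of $\omega_l=1$ depends only on its own block, and Step 2 gives $E|2P_l-1|\le1/32$.

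Applying Markov's inequality twice shows that, with probability at least $7/8$, at least half of the $P_l$ lie in $[1/4,3/4]$. On this event, $\sum\omega_l$ has posterior variance at least $3N/32$. By the Berry–Esseen theorem, every interval of length $cN^{1/2}$ then has posterior probability at most $1/8$, for small $c$.

By Step 1, any estimator of $\rho_{12}$ errs by at least a constant times $N^{1/2}/n\asymp V^{1/4}n^{-3/4}$ with probability at least $3/4$. The last assertion of the theorem is Lemma B.1(e). ∎

### A.4 Proof of Theorem 3

By (A.1), $\operatorname{av}Q_i=\operatorname{av}m_i+o_p(1)$.

**Step 1: Size.** Assumption 1(iii) gives $|a|,\bar b<1$. Hence $\max_{i\le n}|A_i-1|\le2+\max_{i\le n}|\varepsilon_i|\le L$ with probability tending to one. If $m$ is constant, then $Y_i=m+U_i+O\{h(1+|X_i|)\}$. By (3), the level $y=m$ is then never excluded.

**Step 2: Excluding a neighbourhood.** Let $\mu\in\mathcal L(V)$. Fix a level $y$ in a bounded interval, and let $\beta\ge h\log^3n$. Set $f_i=|m_i-y|$. For even $i<n$ with $f_i\ge\beta$, let $E_i$ be the event
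$$|U_{i,s}+m_i-y|\le\frac{f_i}{8L},\qquad A_{i+1,s}\in[2,3],\qquad |U_{i,s'}|\le1,\ |A_{i+1,s'}|\le1\quad(s'\ne s).$$
On $E_i$, both $X_i$ and $X_{i+1}$ are bounded, $|Y_{i+1}-Y_i-1|\ge f_i/2$, and $|Y_i-y|\le f_i/(8L)+Ch$. Since $Lh\log n=o(\beta)$, time $i$ excludes every level within $\beta/(8L)$ of $y$.

By Lemma B.1(a), $P(E_i\mid\mathcal F_{i-1})\ge cf_i/L$ whenever all components of $U_{i-1}$ lie in $[1/2,3/2]$. Over a stretch of about $\log^4n$ indices, $m$ changes by $O(h)=o(\beta)$. On the event $\mathcal E$ of Lemma B.2, these conditional probabilities therefore sum to at least $c\,\Sigma(y,\beta)$, where
$$\Sigma(y,\beta)=\frac nL\int_0^1\{|m(t)-y|-2\beta\}_+\,dt.$$
By (B.2), the probability that $\mathcal E$ holds and no $E_i$ occurs is at most $\exp\{-c\,\Sigma(y,\beta)\}$.

**Step 3: Power.** Under the alternative, the function $m$ of some component has variance at least $cK_n\Delta_n$ on $[0,1]$. Let $y_0$ be its median. It suffices to exclude all levels in a fixed bounded interval.

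Take $\beta_1=h\log^3n$. If $|y-y_0|\ge3\beta_1$, then $\Sigma(y,\beta_1)\ge n\beta_1/(2L)\ge\log^6n$. A union bound over a grid of mesh $1/n$ excludes all levels in the interval with $|y-y_0|\ge4\beta_1$.

For the remaining levels, take $y=y_0$ and $\beta_2=h\log^4n$, so that $\beta_2/(8L)\ge4\beta_1$. Let $f=(|m-y_0|-2\beta_2)_+$. Because $\beta_2^2=o(\Delta_n)$, we have $\int f^2\ge cK_n\Delta_n$. Since $f$ is bounded and $CV$-Lipschitz, $\|f\|_\infty^3\le CV\int f^2$. Thus
$$\int f\ge\frac{\int f^2}{\|f\|_\infty}\ge cV^{-1/3}(K_n\Delta_n)^{2/3}=\frac{cK_n^{2/3}(\log n)^{1/2}}n.$$
So $\Sigma(y_0,\beta_2)\to\infty$, which proves (i).

**Step 4: Hidden alternatives.** Fix $\gamma\in(0,1)$. Let $k=\lceil\{\gamma n(\log n)^{1/2}/V\}^{1/2}\rceil$ and $H=cVk/n$. Consider $N=\lfloor(n-1)/k\rfloor\ge n^{1/3}$ adjacent tents $\varphi_l$ of height $H$ and base $k/n$, with design points as endpoints.

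The trends $\varphi_lR^{-1}\mathsf e_1$ lie in $\mathcal L(V)$ and have $\operatorname{tr}\theta\ge c\gamma^{3/2}\Delta_n\ge K_n\Delta_n$. Let $P_l$ be their laws, and let $\mathsf L_l$ be their likelihood ratios against $\mu=0$.

Each $\mathsf L_l$ is a product of transition-density ratios over its block. Under the null, it has conditional mean one given the earlier blocks. After truncation at $N^{1/2}$ and conditional centering, the ratios are orthogonal with variances at most $N^{1/2}$. This is the truncated second-moment method (Ingster and Suslina, 2003), and it gives
$$E_0\Big|\frac1N\sum_l\mathsf L_l-1\Big|\le N^{-1/4}+2\max_lP_l(\mathsf L_l>N^{1/2}).\tag{A.10}$$

**Step 5: Size of one likelihood ratio.** Under $P_l$, only the unmixed coordinate $Y_i=U_{i,1}+\varphi_l(i/n)$ is affected. The true and null transition laws from $Y_i$ are normal. Their means, and their standard deviations, differ by at most $CH$. The standard deviations have orders $|U_i|$ and $|Y_i|$, respectively. The Kullback–Leibler divergence of the true law from the null law is therefore at most
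$$CH^2/Y_i^2+\log_+(CH/|U_i|).$$
Let $\tilde{\mathsf L}_l$ retain only the factors with $|Y_i|>\gamma/k$. The density of $U_i$ is bounded near zero, so
$$P_l(\tilde{\mathsf L}_l\ne\mathsf L_l)\le C\gamma,\qquad E_l\log\tilde{\mathsf L}_l\le C(k^2H^2/\gamma+kH)\le C\gamma\log n.$$
Also $E_l(\log\tilde{\mathsf L}_l)_-\le E_l\tilde{\mathsf L}_l^{-1}\le1$. Markov's inequality now bounds the right side of (A.10) by $C\gamma+o(1)$. Letting $\gamma\downarrow0$ proves (ii). ∎

## Appendix B. Auxiliary Results

### B.1 The noise chain

**Lemma B.1.** *Under Assumption 1, each component of (3), with transition density $p(x\mid u)$ for $u\ne0$, has the following properties.*

- *(a) On $[-1/2,1/2]$, $p(\cdot\mid u)$ is bounded and Lipschitz, uniformly in $u$. The same holds for $\pi$, and $\pi(0)>0$. For $u\in[1/2,3/2]$, $p(\cdot\mid u)$ is bounded away from zero on each compact set.*
- *(b) For all $x$ and $0<\delta\le1/2$, $P(|U_i-x|\le\delta\mid U_{i-2})\le C\delta\log(1/\delta)$.*
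- *(c) The chain is geometrically $\beta$-mixing.*
- *(d) The density $q$ of $D=U_1-U_0-1$ satisfies $|x|q(x)\le C$ and $|q(x)-\kappa\log_+(1/|x|)|\le C$ for some $\kappa>0$.*
- *(e) The vector chain $Z$ satisfies (4).*

*Proof.* Let $f_u$ be the density of $A_1$ given $U_0=u$. Assumption 1 gives $(1+|y|)f_u(y)+(1+y^2)|f_u'(y)|\le C$ and $|f_u(y)-f_0(y)|\le C|u|$.

For (a), put $y=(x-1)/u$. Then
$$p(x\mid u)=\frac{|y|f_u(y)}{|x-1|},\qquad |\partial_xp(x\mid u)|=\frac{y^2|f_u'(y)|}{(x-1)^2}.$$
The lower bounds follow from positivity and continuity of $g$.

For (b), the probability given $U_{i-1}$ is at most $\min(1,C\delta/|U_{i-1}|)$. Integrate this bound using (a).

For (c), the chain enters $[1/2,3/2]$ in one step with probability bounded below on each compact set. By (a), it is irreducible and aperiodic, and compact sets are small. Also $E(|U_1|\mid U_0=u)\le1+\vartheta|u|$ with $\vartheta<1$. Under these conditions, the $k$-step law from $u$ is within $C(1+|u|)e^{-ck}$ of $\pi$ in total variation (Meyn and Tweedie, 2009, Theorem 15.0.1). Integrate over $u$.

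For (d), $q(x)=\int|u|^{-1}f_u(1+x/u)\pi(u)\,du$, which gives the first bound. The range $|u|>1/2$ contributes $O(1)$. On the remaining range, replacing $f_u\pi(u)$ by $f_0\pi(0)$ costs $O(1)$. What is left is
$$\pi(0)\int_{|y|\ge2|x|}\frac{f_0(1+y)}{|y|}\,dy=2\pi(0)f_0(1)\log_+(1/|x|)+O(1).$$

For (e), finite Fisher information for location and scale gives
$$\mathsf H^2\{p(\cdot-y\mid u-x),p(\cdot\mid u)\}\le\min\{1,C(x^2+y^2)/u^2\}.$$
By (a), its $\pi$-integral is at most $C(|x|+|y|)$. Taking $x=0$ and marginalizing gives $\mathsf H^2\{\pi(\cdot-y),\pi\}\le C|y|$. The triangle inequality through $\pi(u)p(u'-y\mid u-x)$ now proves (4) for one component. Independence and invertibility of $R$ extend it to $Z$. ∎

### B.2 Concentration

**Lemma B.2.** *Let $f_i\in[0,1]$ be functions of $(Z_{i-1},Z_i,Z_{i+1})$ with $Ef_i\le p$. For each fixed $K$ and each interval $\mathcal I\subset\{1,\dots,n\}$, with probability $1-O(n^{-K})$,*
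$$\Big|\sum_{i\in\mathcal I}(f_i-Ef_i)\Big|\le C_K\{(|\mathcal I|\,p\log^3n)^{1/2}+\log^3n\}.\tag{B.1}$$
*Let $\mathcal E$ be the event that every such interval of length at least $\log^{7/2}n$ contains at least $c|\mathcal I|$ even indices $i$ with all components of $U_{i-1}$ in $[1/2,3/2]$. Then $P(\mathcal E)=1-O(n^{-10})$.*

*For any adapted events $E_i$ with conditional probabilities $P_i$,*
$$P\Big(\sum\mathbb 1_{E_i}\le x/2,\ \sum P_i\ge x\Big)\le e^{-x/8}.\tag{B.2}$$

*Proof.* Split $\mathcal I$ into residue classes modulo $G$. By Berbee's coupling and Lemma B.1(c), each class agrees with an independent sequence outside an event of probability $Cne^{-cG}$. Bernstein's inequality in each class gives (B.1), and a union bound gives the claim on $\mathcal E$. For (B.2), apply Markov's inequality to the supermartingale $2^{-\sum\mathbb 1_{E_i}}\exp(\sum P_i/2)$. ∎

### B.3 Unmixing

**Lemma B.3.** *Uniformly over $\mathcal B(V)$, with probability tending to one and after relabelling, $|\hat r_s-r_s|\le Ch$ and $|\hat a_s-a_s|\le n^{-1/3}$ for all $s$.*

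*Proof.* Write $r=\sum\lambda_sr_s$ and $\gamma_i=r^T[\mu\{(i+1)/n\}-\mu(i/n)]$. Then $r^T(X_{i+1}-X_i)$ has the law of $\gamma_i+\sum\lambda_s(1+D_s)$, with independent $D_s$ as in Lemma B.1(d). Let $2hF_i(r)$ be the probability that it lies in $[1-h,1+h]$. We claim
$$F_i(r)\le C\log n,\qquad \operatorname{av}F_i(r)\le\max_s\kappa_s\log_+\frac1{h+|r-r_s|}+C.\tag{B.3}$$

Suppose first that $\max_s|\lambda_s|$ is below a small constant. The event then forces $|\lambda_sD_s|\ge1/(2S)$ for some $s$. The density of $\lambda_sD_s$ is bounded on this range, so $F_i\le C$.

Otherwise, let $s$ maximize $|\lambda_s|$, and let $\Upsilon$ be an independent uniform variable on $[-1,1]$. Then
$$F_i=\frac{E\,q_s(\Theta_i/\lambda_s)}{|\lambda_s|},\qquad \Theta_i=(1-\gamma_i-\lambda_s)+h\Upsilon-\sum_{s'\ne s}\lambda_{s'}(1+D_{s'}).$$
Let $d_i$ be the largest of $|1-\gamma_i-\lambda_s|$, $h$, and the $|\lambda_{s'}|$ with $s'\ne s$. For $x\le1/4$, we have $P(|\Theta_i|\le xd_i)\le Cx^{1/4}$. Indeed, if some random term has a coefficient of at least $x^{1/2}d_i$, we use its square-integrable density. If none does, the constant term has modulus $d_i$ and Markov's inequality applies.

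Hence $E\log_+(d_i/|\Theta_i|)\le C$, and
$$F_i\le|\lambda_s|^{-1}\kappa_s\log_+(1/d_i)+C\le C\log n.$$
Let $d$ be the value of $d_i$ when $\gamma_i=0$, so that $d\asymp h+|r-r_s|$. Bounded variation gives $d_i\ge d/2$ for all but $O(V/h)$ indices. The exceptions add $o(1)$ to $\operatorname{av}F_i$. Since $|\lambda_s|^{-1}\le1+2d$ when $d\le1/2$, (B.3) follows.

At the grid point nearest to $r_s$, we have $\operatorname{av}E|\Theta_i|\le Ch$. Lemma B.1(d) and Jensen's inequality give
$$\operatorname{av}F_i\ge\kappa_s\log(1/h)-C.\tag{B.4}$$

The grid has polynomial size and $nh\ge\log^4n$. By (B.1), with probability tending to one, $N(r)/\{2h(n-1)\}$ is within $C$ of $\operatorname{av}F_i(r)$ at every grid point.

Suppose that the earlier choices are within $Ch$ of distinct $r_s$. At any admissible point, the terms of (B.3) belonging to those $s$ are $O(\log\log n)$. The grid points nearest to the unused $r_s$ are admissible and satisfy (B.4). The next choice $r$ therefore satisfies, for some unused $s$,
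$$\kappa_s\log_+\frac1{h+|r-r_s|}\ge\kappa_s\log(1/h)-C.$$
This means $|r-r_s|\le Ch$.

For $U$ itself, the ratio defining $\hat a$ equals $1+a+O_p(n^{-1/2})$, by geometric mixing and the moment of order $4+\iota$. Passing from $U$ to $Y$ changes the root mean squared differences by $O_p\{(V/n)^{1/2}+h\}=o_p(n^{-1/3})$. ∎

### B.4 Tracking

**Lemma B.4.** *In the setting of §A.1, for $\mu\in\mathcal B(V)$, there are non-random $\tau_i\in\{0\}\cup[w_0,\infty)$ such that*
$$|t_i|\le\Lambda,\qquad \|t_i\|_3\le C(w_0+\tau_i),\qquad \sum_i\tau_i^2\le CV\log^9n.$$
*If $\mu\in\mathcal P(V)$, then also $\sum_i\tau_i\le\Lambda V$.*

*Proof.* Fix a small $\epsilon>0$ and then a large integer $j_0$. Call level $j$ *regular at $i$* if $i-G-k_j\ge1$ and $|m_l-m_i|\le\epsilon w_j$ for $i-G-k_j\le l\le i$. We first show that, at a regular level $j\ge j_0$,
$$P(|y_{j+1}-m_i|\le w_{j+1},\ |y_j-m_i|>w_j)\le C16^{-j}.\tag{B.5}$$

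The first inequality in this event leaves at most three values of $y_{j+1}$, so we may fix one value $y$. We may also assume that $|\zeta_l|\le\epsilon w_j$ for $i-G-k_j\le l\le i-G$. This depends only on the other components, and fails with probability at most $Ck_j(h/w_j)^4\le C16^{-j}$.

Now $|U_l|\le w_j$ implies that $l$ is selected, and selection implies $|U_l|\le9w_j$. For a selected $l$, (A.1) shows that $Q_l-m_i$ is within $w_j/8$ of $\eta_{l+1}U_l$. Clipping changes the conditional mean by at most $w_jE(3+C|\varepsilon_1|-j)_+\le w_j/8$. Given $\mathcal G_l$, the clipped value thus has mean within $w_j/4$ of $m_i-y$.

Let $N$ be the number of selected indices, and let $\Xi$ be the sum of their conditionally centered clipped values. By Hoeffding's lemma, $\exp(\pm x\Xi-x^2j^2w_j^2N/2)$ has expectation at most one. Taking $x=1/(4j^2w_j)$ gives
$$P(|\Xi|>Nw_j/4,\ N\ge cj^4)\le2e^{-cj^2/32}.$$

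Next, $k_j\ge c\log^4n$, since either $w_j\le n^{-1/4}$ or $j\ge c\log n$. On $\mathcal E$, the conditional probabilities of $\{|U_l|\le w_j\}$ therefore sum to at least $ck_j\min(w_j,1)\ge cj^4$. By (B.2), after decreasing $c$, we have $N\ge cj^4$ outside an event of probability $e^{-cj^4}+O(n^{-10})$. Rounding adds at most $w_j/2$ to the error, and $n^{-10}\le16^{-J}$. This proves (B.5).

Initially $|y_{J+1}-m_i|\le w_{J+1}$, and level $j$ moves the estimate by at most $jw_j$. If $j$ is the largest level with $|y_j-m_i|>w_j$, then $|t_i|\le4jw_j\le\Lambda$. If there is no such level, then $|t_i|\le w_1$.

Define $\tau_i=jw_j$ for the largest irregular $j\ge j_0$, and $\tau_i=0$ if there is none. By (B.5),
$$E|t_i|^3\le C\Big(w_0^3+\tau_i^3+\sum_jj^3w_j^316^{-j}\Big)\le C(w_0+\tau_i)^3.$$

By bounded variation, level $j$ is irregular for at most $(k_j+G)(1+CV/w_j)$ indices. Using $J\le C\log n$, $w_j\le2\log n$ and $w_j(k_j+G)\le C\log^5n$, we obtain $\sum\tau_i^2\le CV\log^9n$.

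Finally, let $\mu\in\mathcal P(V)$. Over a window without a jump, $m$ changes by at most
$$CV(k_j+G)/n\le Cw_j\{j^44^{-j}+o(1)\}\le\epsilon w_j\qquad(j\ge j_0).$$
So level $j$ is irregular for at most $CV(k_j+G)$ indices. This gives $\sum\tau_i\le\Lambda V$. ∎
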